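# Supermodularity of Conditioning Breaks Two Value-Oracle Barriers in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

Abstract— **When each agent in a team chooses among $K$ actions, a monotone submodular objective can be maximized to within a factor $1-(1-1/K)^K$, and any fixed improvement requires exponentially many value queries. Sensor coverage objectives also satisfy a third-order condition called supermodularity of conditioning. We prove that this condition alone changes the limit for every $K\ge2$. A centralized, randomized, polynomial-time planner that uses only value queries attains $1-(1-1/K)^K+c/K$ for an absolute constant $c>0$. The order of this improvement is optimal, because attaining $1-1/e+3/K$ still requires exponentially many queries. The planner also applies to welfare maximization with $K$ bidders and to cardinality constraints that admit a $1/K$ fraction of the ground set. Under the same condition, we exceed the barrier of $1/2$ for unconstrained maximization of non-negative submodular functions. The constants are explicit but very small. Our method searches a semidefinite relaxation using pairwise redundancies obtained from the oracle and rounds the result with a Brownian motion.**

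## I. Introduction

Multi-agent sensor planning is commonly posed as maximization of a monotone submodular function on a partition matroid. Sequential planning obtains half of the optimum [2], and the continuous greedy algorithm obtains $1-1/e$ [3]. If each agent has at most $K$ actions, the ratio improves to $\rho_K=1-(1-1/K)^K$ [4], and polynomially many value queries cannot do better [5]. For non-negative objectives without monotonicity or constraints, the corresponding limit is $1/2$ [6, 7].

Corah and Michael [1] observed that coverage objectives have a further property: the redundancy between two actions shrinks as other actions are selected. They called this *supermodularity of conditioning*, used it to analyze parallel planners, and asked where else it might help. They also remarked that the property by itself does not make optimization easier, since it holds for maximum coverage, which is hard to approximate beyond $1-1/e$ [8]. That argument needs action sets of unbounded size. We show that, in the value oracle model, the property changes the optimal ratio for every bound $K\ge2$. For submodular objectives with this property, we prove three results.

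- For monotone objectives, the ratio $\rho_K+10^{-11}/K$ is attainable in randomized polynomial time whenever each block of the partition matroid has size at most $K$ times its capacity (Theorem 7).
- The ratio $1-1/e+3/K$ requires exponentially many queries (Theorem 8). The property is therefore worth $\Theta(1/K)$ in approximation ratio.
- For non-negative objectives without constraints, the ratio $1/2+5\cdot10^{-6}$ is attainable in randomized polynomial time (Theorem 10).

The property is the third level of the monotonicity hierarchy of Foldes and Hammer [9]. It has been used to sharpen analyses of random-order greedy allocation [10], online cover [11], and planning from pairwise information [12]. To our knowledge, it has not been used to exceed an offline oracle barrier.

Earlier improvements over these barriers use stronger access to the objective. Goemans and Williamson [13] treat explicit cut functions and MAX SAT, which is explicit coverage with $K=2$. Feige and Vondrák [14] use demand queries. The closest work is by Filmus, Schwartz, and Smal [15]. They show that $\rho_K$ is optimal for selecting a $1/K$ fraction of the ground set when $K$ is an integer, and they obtain $0.7533>\rho_2$ for maximum coverage when $K=2$. Our margin at $K=2$ is far smaller. However, our separation holds for every integer $K\ge2$, for a larger class of functions, and without a representation of the objective.

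The planner exploits a dichotomy. If the actions in an optimal solution are redundant with each other, the standard analysis has slack. Otherwise, independently chosen actions are more redundant than optimal ones, and correlating the choices recovers part of the difference. Supermodularity of conditioning lets us express this dichotomy in the first two moments of a solution. It also controls how redundancy changes during rounding.

## II. Background Discussion

### A. Set functions and redundancy

Let $f:2^\Omega\to\mathbb R_{\ge0}$ be submodular, let $m=|\Omega|$, and write $f(A|R)=f(A\cup R)-f(R)$. We identify elements with singletons. The *redundancy* of $A$ and $B$ given $R$ is

$$I(A;B|R)=f(A|R)-f(A|R\cup B), \tag{1}$$

which is symmetric in $A$ and $B$. We say that $f$ satisfies *supermodularity of conditioning* if

$$I(a;b|R)\ge I(a;b|R') \tag{2}$$

for distinct $a,b$ and $R\subseteq R'\subseteq\Omega\setminus\{a,b\}$. Equivalently, all third differences are non-negative. If $f$ is also monotone, then $I\ge0$, and (2) holds for all $a,b$ and all $R\subseteq R'$.

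Probabilistic coverage objectives satisfy (2) [1], as do directed and undirected cut functions. The property survives sums and subtraction of additive costs.

### B. The multilinear extension

For $x\in[0,1]^\Omega$, let $F(x)=\mathbb E f(R)$, where $R$ contains each $a$ independently with probability $x_a$. Put $N(x)=-\nabla^2F(x)$. Then $N_{aa}=0$, and $N_{ab}(x)=\mathbb E\,I(a;b|R\setminus\{a,b\})$ for $a\ne b$.

By submodularity, $\nabla F$ is non-increasing and $F$ is concave along non-negative directions. Condition (2) adds

$$x\le x'\quad\Longrightarrow\quad N(x)\ge N(x')\ge0. \tag{3}$$

Inequalities, absolute values, and exponentials of vectors and matrices are entrywise. We write $\mathbf 1_S$ for an indicator vector, $\mathbf 1=\mathbf 1_\Omega$, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

## III. Problem Statement

Agents $i=1,\dots,n$ have action sets $\mathcal X_i$ that partition $\Omega$, and integer capacities $\ell_i$. For a real number $K\ge2$, we assume

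$$1\le\ell_i\le|\mathcal X_i|\le K\ell_i. \tag{4}$$

The objective is normalized, monotone, and submodular, and it satisfies (2). The goal is to approximate

$$f^\star=\max\{f(S):|S\cap\mathcal X_i|\le\ell_i\text{ for all }i\}. \tag{5}$$

The problem in [1] has $\ell_i=1$. Section VIII drops the constraint, monotonicity, and normalization. As in the lower bounds [5, 6], an algorithm may query $f$ on any subset of $\Omega$.

Define $T=-K\ln(1-1/K)$, so that

$$\rho_K=1-e^{-T},\qquad 1<T\le2\ln2,\qquad e^{-T}\ge1/4. \tag{6}$$

In both problems, $f_0=\max_{|S|\le1}f(S)$ satisfies $f_0\le f^\star$ and $0\le f\le mf_0$.

## IV. Planning with First and Second Moments

### A. Searching a semidefinite relaxation

Let $\mathcal K_0$ be the compact convex set of pairs $Z=(y,Y)$, with $Y$ symmetric, such that

$$Y-yy^\top\succeq0,\qquad Y_{aa}=y_a,\qquad Y\ge0.$$

All entries of such a pair lie in $[0,1]$. Let $\mathcal K_1\subseteq\mathcal K_0$ additionally require, for all $i$ and $b$,

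$$\sum_{a\in\mathcal X_i}y_a=\ell_i,\qquad\sum_{a\in\mathcal X_i}Y_{ab}=\ell_iy_b. \tag{7}$$

A set $O$ gives a point $Z_O=(\mathbf 1_O,\mathbf 1_O\mathbf 1_O^\top)\in\mathcal K_0$. This point lies in $\mathcal K_1$ if $O$ fills every capacity.

The oracle supplies no single objective on these bodies. We instead construct a concave function $U_y$ for each candidate $(y,Y)$. Call the family $(U_y)$ *estimable* if, for each $y$ and $\xi>0$, we can construct in time $\mathrm{poly}(m,1/\xi)$ a random concave function $\tilde U$ such that

- $\mathbb E\sup|\tilde U-U_y|\le\xi f_0$, and
- $\tilde U$ has efficiently computable supergradients of norm at most $\mathrm{poly}(m)f_0$.

**Lemma 1 (Search).** Let $(U_y)$ be estimable on $\mathcal K\in\{\mathcal K_0,\mathcal K_1\}$. Suppose some $Z_O\in\mathcal K$ satisfies $U_y(Z_O)\ge v$ for every $(y,Y)\in\mathcal K$. Then, in time $\mathrm{poly}(m,1/\xi)$, we can sample $Z=(y,Y)\in\mathcal K$ with $\mathbb E\,U_y(Z)\ge v-3\xi f_0$.

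*Proof:* Run online projected gradient ascent. At the iterate $Z_k=(y_k,Y_k)$, use an estimate $\tilde U_k$ of $U_{y_k}$. Let $\Lambda$ bound the supergradient norms. After $q$ steps, Zinkevich's regret bound [16] gives

$$\frac1q\sum_k\big(\tilde U_k(Z_O)-\tilde U_k(Z_k)\big)=O\big(\Lambda\operatorname{diam}(\mathcal K)/\sqrt q\big).$$

This is at most $\xi f_0$ for polynomial $q$. Replacing the estimates by the true functions costs at most $2\xi f_0$ in expectation. Return a uniformly random iterate. ■

### B. Correlated rounding

We adapt the sticky Brownian rounding of Abbasi-Zadeh et al. [17]. Given $Z$, let $W$ be a Brownian motion with covariance $C=Y-yy^\top$ per unit time. Fix radii $r_a\ge0$, and let $V_a$ be $W_a$ stopped when $|W_a|$ first equals $r_a$. Let $A_s$ be the set of coordinates not yet stopped at time $s$. For a starting point $p$ and a matrix $P$, define $x_s=p+PV(s)$.

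**Lemma 2 (Gain from correlation).** If $x_s$ always lies in $[0,1]^\Omega$, then

$$\mathbb EF(x_\tau)=F(p)+\frac12\int_0^\tau\mathbb E\,D_s\,ds,\qquad D_s=-\sum_{a,b\in A_s}C_{ab}\,(P\mathbf 1_a)^\top N(x_s)P\mathbf 1_b. \tag{8}$$

If $r_a>0$ and $s\le\tau$, then $\Pr[a\notin A_s]\le\tau C_{aa}/r_a^2$.

*Proof:* The process $V$ is a bounded martingale. The covariation of $V_a$ and $V_b$ grows at rate $C_{ab}$ until either coordinate stops. Itô's formula for the polynomial $F$ gives (8). The second claim follows from Markov's inequality and $\mathbb EV_a(s)^2\le sC_{aa}$. ■

As is customary, we treat semidefinite projections as exact. The Brownian motion can be replaced by a walk whose steps are $hC^{1/2}$ times a random sign vector, with each coordinate stopped before it could cross its radius. For inverse-polynomial $h$, Taylor's formula recovers Lemma 2 with arbitrarily small inverse-polynomial error. The constants in our theorems leave room for this error.

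## V. Analysis using Redundancy within a Solution

Fix $(y,Y)\in\mathcal K_1$. We use the Poisson process of Calinescu et al. [18]. Each action $a$ arrives at an independent exponential time of rate $y_a$, and $R_t$ is the set of arrivals by time $t$. For any set function $\phi$,

$$\frac d{dt}\mathbb E\phi(R_t)=\sum_by_b\,\mathbb E\big[\phi(R_t\cup b)-\phi(R_t)\big]. \tag{9}$$

Define

$$g(t)=\mathbb Ef(R_t),\qquad\gamma_a(t)=\mathbb Ef(a|R_t),\qquad M_{ab}(t)=\mathbb E\,I(a;b|R_t).$$

Both $\gamma$ and $M$ are non-negative and non-increasing, and

$$g'=y\cdot\gamma,\qquad\gamma'=-My,\qquad M_{aa}=\gamma_a. \tag{10}$$

Call the actions in $L=\{a:y_a<1/(2K)\}$ *light*, and those in $H=\Omega\setminus L$ *heavy*.

### A. What the slack controls

The standard analysis rests on non-negativity of the slack

$$\sigma(t)=g(t)+\gamma(t)\cdot\mathbf 1_O-f(O).$$

Under (2), small slack has two further consequences. The summed redundancy of a typical action with the members of $O$ is close to that action's marginal gain. Also, heavy members of $O$ have little redundancy with each other. The latter statement is an oracle counterpart of Hunter's bound on the probability of a union [19].

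**Lemma 3 (Slack controls redundancy).** For every $O\subseteq\Omega$, we have $\sigma\ge0$. Moreover, for $s\in[1/8,1/4]$,

$$\int_{1/4}^3y\cdot\big|M(t)\mathbf 1_O-\gamma(t)\big|\,dt\le24\,\sigma(s), \tag{11}$$

$$\frac1K\sum_{a,b\in O\cap H,\ a\ne b}M_{ab}(1/2)\le16\,\sigma(s). \tag{12}$$

*Proof:* Write $\sigma=\sigma_1+\sigma_2$, where

$$\sigma_1(t)=\mathbb E\Big[\sum_{a\in O}f(a|R_t)-f(O|R_t)\Big]\ge0,\qquad\sigma_2(t)=\mathbb Ef(R_t|O)\ge0.$$

Define vectors $\mu(t)$ and $\nu(t)$ by

$$\mu_b=\mathbb E\Big[\sum_{a\in O}I(a;b|R_t)-I(O;b|R_t)\Big],\qquad\nu_b=\mathbb Ef(b|O\cup R_t)\ge0.$$

Order $O$ arbitrarily, and let $O_{<a}$ be the predecessors of $a$. The chain rule gives $I(O;b|R)=\sum_{a\in O}I(a;b|R\cup O_{<a})$, so $\mu\ge0$ by (2). This step is the pairwise redundancy bound of [1].

By (1) and (9),

$$M\mathbf 1_O-\gamma=\mu-\nu,\qquad\sigma_1'=-y\cdot\mu,\qquad\sigma_2'=y\cdot\nu.$$

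Thus $\sigma_1$ is non-increasing. Since $\nu$ is non-increasing, $\sigma_2$ is concave, and $\sigma_2(0)=0$. The integral in (11) is therefore at most

$$\sigma_1(1/4)+\sigma_2(3)\le\sigma_1(s)+(3/s)\sigma_2(s)\le24\sigma(s).$$

For (12), fix an action $a$ and a set $B$. The function $t\mapsto\mathbb E\,I(a;B\cap R_t|R_s)$ vanishes at $t=s$ and never exceeds $\mathbb E\,I(a;B|R_s)$. For $t\ge s$, its derivative is

$$\sum_{b\in B}y_b\,\mathbb E\,I\big(a;b\,\big|\,R_s\cup(B\cap R_t)\big)\ge\sum_{b\in B}y_bM_{ab}(t),$$

where the inequality uses (2). Integrating over $[s,1/2]$ gives

$$\mathbb E\,I(a;B|R_s)\ge\frac1{8K}\sum_{b\in B\cap H}M_{ab}(1/2).$$

Apply this to each term of $\sigma_1(s)=\sum_{a\in O}\mathbb E\,I(a;O_{<a}|R_s)$. Every unordered pair in $O\cap H$ appears once, which proves (12). ■

### B. A penalized relaxation

For $a\in\mathcal X_i$, let $\pi_a$ be the probability vector that equals $y/\ell_i$ on $\mathcal X_i$ and vanishes elsewhere. Keeping $y$ fixed, define three non-negative convex functions of $\bar Z=(\bar y,\bar Y)\in\mathcal K_1$:

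$$\begin{aligned}
\Pi_1(\bar Z)&=\int_{1/4}^3y\cdot|M(t)\bar y-\gamma(t)|\,dt,\\
\Pi_2(\bar Z)&=\max\Big\{0,\ \int_{1/4}^{1/2}\sum_{a\in L}\pi_a\cdot\big(M(t)\bar Y\mathbf 1_a-\bar y_a\gamma(t)\big)\,dt\Big\},\\
\Pi_3(\bar Z)&=\frac1K\sum_{a,b\in H,\ a\ne b}\bar Y_{ab}M_{ab}(1/2).
\end{aligned}$$

Let $\Pi=\Pi_1+\Pi_2+\Pi_3$. Set $\epsilon=10^{-8}$ and $\delta=\epsilon/(160K)$, and define

$$U_y(\bar Z)=\int_0^Te^{t-T}\big(g(t)+\gamma(t)\cdot\bar y\big)dt+\delta\big(g(T)+\gamma(T)\cdot\bar y\big)-\frac{\Pi(\bar Z)}{2048}. \tag{13}$$

**Lemma 4 (Validity).** The family (13) is estimable. Every $Z_O\in\mathcal K_1$ satisfies $U_y(Z_O)\ge(\rho_K+\delta)f(O)$.

*Proof:* Replace $g,\gamma,M$ by their averages over $q$ independent copies of the arrival process. These averages are step functions, computable with $\mathrm{poly}(m,q)$ queries. Each entry has expected error $O(mf_0/\sqrt q)$ in $L^1[0,3]$. Expression (13) remains concave, has polynomially bounded supergradients relative to $f_0$, and is $\mathrm{poly}(m)$-Lipschitz in these entries. Hence the family is estimable.

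Since $|O\cap\mathcal X_i|=\ell_i$, we have $\sum_{a\in L\cap O}\pi_a\le y$, and so $\Pi_2(Z_O)\le\Pi_1(Z_O)$. Lemma 3 gives $\Pi(Z_O)\le64\sigma(s)$ for $s\in[1/8,1/4]$. By (6),

$$\int_0^Te^{t-T}\sigma(t)\,dt\ge\frac18\cdot\frac14\cdot\frac{\Pi(Z_O)}{64}=\frac{\Pi(Z_O)}{2048}.$$

Substitute $g+\gamma\cdot\mathbf 1_O=f(O)+\sigma$ into (13), and use $\int_0^Te^{t-T}dt=\rho_K$. ■

## VI. A Correlated Planner for Partition Matroids

We now round $Z=(y,Y)$ to a solution with value at least $U_y(Z)/(1+\delta)$.

### A. Construction

Correlation does little for actions that are rarely selected or almost always selected. Such actions leave spare capacity, which we spend on raising selection probabilities. Let $Q=L\cup\{a:y_a>3/4\}$, and define

$$w=\sum_{a\in Q}y_a\mathbf 1_a+\sum_{a\in L}y_a\pi_a,\qquad p=\mathbf 1-\exp\Big(-Ty-\frac w{100K}\Big).$$

Note that $0\le w\le2y$. Run the process of Sec. IV-B from $p$ with

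$$P\mathbf 1_a=\mathbf 1_a-\pi_a,\qquad\tau=\epsilon/K,\qquad r_a=\begin{cases}y_a/25,&a\in H,\\0,&a\in L.\end{cases}$$

Let $M^\circ$ denote $M$ with its diagonal set to zero.

**Lemma 5 (Feasibility).** The point $x_s$ always lies in the matroid polytope, and

$$M^\circ(2)\le N(x_s)\le3M^\circ(1/2). \tag{14}$$

*Proof:* We have $\mathbf 1-e^{-y}\le p\le\mathbf 1-e^{-1.4y}$ and $|x_s-p|\le2y/25$. For $u\in[0,1]$, both $e^{-u/2}-e^{-u}$ and $e^{-1.4u}-e^{-2u}$ are at least $0.6e^{-2}u\ge2u/25$. Therefore

$$\mathbf 1-e^{-y/2}\le x_s\le\mathbf 1-e^{-2y}.$$

For $a\ne b$, we have $M_{ab}(t)=e^{-t(y_a+y_b)}N_{ab}(\mathbf 1-e^{-ty})$. Together with (3), this proves (14).

Every column of $P$ sums to zero on every block, so it remains to check the block sums of $p$. The function $u\mapsto1-e^{-Tu}$ equals $1/K$ at $u=1/K$. Its second derivative on $[0,1]$ is at most $-T^2e^{-T}\le-1/3$. Writing $\theta$ for its slope at $1/K$,

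$$1-e^{-Ty_a}\le\frac{1-\theta}K+\theta y_a-\frac16\Big(y_a-\frac1K\Big)^2.$$

Concavity gives $\theta\le1$. By (4) and (7), the affine terms sum to at most $\ell_i$ over $\mathcal X_i$.

Let $q_i=\sum_{a\in Q\cap\mathcal X_i}y_a$. Each $a\in Q$ has $(y_a-1/K)^2\ge y_a/(8K)$, so the quadratic terms leave spare capacity at least $q_i/(48K)$. The term involving $w$ adds at most $2q_i/(100K)$, which fits within this spare capacity. ■

### B. Value of the rounded solution

**Lemma 6 (Rounding).** The process satisfies $(1+\delta)\,\mathbb EF(x_\tau)\ge U_y(Z)$.

*Proof:* All penalties in this proof are evaluated at $Z$. Put $G_y=y\cdot\gamma(3)$ and $G_w=w\cdot\gamma(3)$.

*Step 1: marginal gains and redundancy persist.* For $0\le u\le2y$, (10) gives $(e^tu\cdot\gamma)'=e^tu\cdot(\gamma-My)$. Integrating over $[1/4,3]$ and using $e^{11/4}<16$,

$$u\cdot\gamma(1/4)\le16\big(u\cdot\gamma(3)+2\Pi_1\big). \tag{15}$$

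Next, $y_a(1-y_a)\ge(y_a-w_a)/4$ for every $a$, because $w_a\ge y_a$ when $y_a>3/4$. Using $M_{aa}=\gamma_a$,

$$y^\top M^\circ(2)y\ge\int_2^3y^\top M^\circ y\,dt\ge\int_2^3\sum_ay_a(1-y_a)\gamma_a\,dt-\Pi_1\ge\frac{G_y-G_w}4-\Pi_1. \tag{16}$$

*Step 2: the drift.* Write $N=N(x_s)$ and

$$\Delta_{ab}=C_{ab}(\mathbf 1_a-\pi_a)^\top N(\mathbf 1_b-\pi_b)-Y_{ab}N_{ab}.$$

By (7), the block sums of $C$ vanish, so $PCP^\top=C$. Hence

$$\sum_{a,b}\Delta_{ab}=\langle C-Y,N\rangle=-y^\top Ny.$$

The term $Y_{ab}N_{ab}$ cancels when $\Delta_{ab}$ is expanded, which gives

$$|\Delta_{ab}|\le Y_{ab}\big[(\mathbf 1_a+\pi_a)^\top N\pi_b+\pi_a^\top N\mathbf 1_b\big]+y_ay_b(\mathbf 1_a+\pi_a)^\top N(\mathbf 1_b+\pi_b).$$

Again by (7), $\sum_bY_{ab}\pi_b=y_ay$ and $\sum_by_b\pi_b=y$. Summing over $b$ and applying (14) yields $\sum_b|\Delta_{ab}|\le3E_a$, where

$$E_a=3y_a(\mathbf 1_a+\pi_a)^\top M(1/2)\,y+\pi_a^\top M(1/2)\,Y\mathbf 1_a$$

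is deterministic and non-negative.

Now $D_s=-\sum_{a,b\in A_s}(\Delta_{ab}+Y_{ab}N_{ab})$. The matrix $\Delta$ is symmetric and $A_s\subseteq H$, so (14) gives

$$D_s\ge y^\top M^\circ(2)y-3K\Pi_3-6\sum_{a\notin A_s}E_a. \tag{17}$$

*Step 3: stopped coordinates.* Monotonicity gives $M(1/2)\le4\int_{1/4}^{1/2}M\,dt$. With (10), this implies $u^\top M(1/2)y\le4u\cdot\gamma(1/4)$ for $u\ge0$. The identities from Step 2 then give

$$\sum_aE_a=7y^\top M(1/2)y\le28\,y\cdot\gamma(1/4).$$

For light actions, $\sum_{a\in L}y_a(\mathbf 1_a+\pi_a)\le w$. By the definition of $\Pi_2$,

$$\sum_{a\in L}\pi_a^\top M(1/2)Y\mathbf 1_a\le4\Pi_2+w\cdot\gamma(1/4).$$

Therefore $\sum_{a\in L}E_a\le13\,w\cdot\gamma(1/4)+4\Pi_2$.

By Lemma 2, a heavy action has stopped with probability at most $625\tau/y_a\le1250\epsilon$. Applying (15) with $u=y$ and $u=w$,

$$6\,\mathbb E\sum_{a\notin A_s}E_a\le0.034\,(G_y+2\Pi_1)+1248\,(G_w+2\Pi_1)+24\Pi_2.$$

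Combine this with (16), (17), and $K\ge2$ to obtain

$$\mathbb E\,D_s\ge G_y/5-1250\,G_w-1250K\,\Pi. \tag{18}$$

*Step 4: the total.* The gradient of $z\mapsto F(\mathbf 1-e^{-z})$ is at least $\gamma(3)$ whenever $0\le z\le3y$. Thus $F(p)\ge g(T)+G_w/(100K)$. By (8) and (18),

$$\mathbb EF(x_\tau)\ge g(T)+\frac{\epsilon G_y}{10K}+\Big(\frac1{100}-625\epsilon\Big)\frac{G_w}K-625\epsilon\,\Pi.$$

The term involving $G_w$ is non-negative. Since $g'(T)\le y\cdot\gamma(1/4)$, inequality (15) gives $G_y\ge g'(T)/16-2\Pi_1$. Hence

$$\mathbb EF(x_\tau)\ge g(T)+\delta g'(T)-626\epsilon\,\Pi.$$

On the other hand, (10), (13), and $g(0)=0$ give

$$U_y(Z)=(1+\delta)g(T)+\delta g'(T)-\Pi/2048.$$

The lemma follows because $g'(T)\ge0$ and $626\epsilon(1+\delta)\le1/2048$. ■

### C. Approximation guarantee

**Theorem 7 (Exceeding the barrier for every $K$).** Let $f$ be normalized, monotone, and submodular, and let it satisfy supermodularity of conditioning. Suppose (4) holds with $K\ge2$. A randomized algorithm, using value queries and time polynomial in $m$ and $K$, returns a feasible set $S$ with

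$$\mathbb Ef(S)\ge\Big(1-\Big(1-\frac1K\Big)^K+\frac{10^{-11}}K\Big)f^\star.$$

*Proof:* By monotonicity, some optimal set $O$ fills every capacity. Lemmas 1 and 4 produce $Z\in\mathcal K_1$ with $\mathbb E\,U_y(Z)\ge(\rho_K+\delta-3\xi)f^\star$. Compute $x_\tau$, which lies in the matroid polytope by Lemma 5. Randomized pipage rounding converts any point $x$ of that polytope into a feasible set of expected value at least $F(x)$ [3]. By Lemma 6 and $1-\rho_K\ge1/4$, the resulting ratio is at least

$$\frac{\rho_K+\delta}{1+\delta}-3\xi\ge\rho_K+\frac\delta5-3\xi.$$

Since $\delta/5=1.25\cdot10^{-11}/K$, it suffices to take $\xi=10^{-13}/K$. ■

**Corollary 7.1 (Welfare).** Suppose $K\ge2$ bidders have normalized, monotone, submodular valuations that satisfy (2). Then value queries suffice to attain the ratio $\rho_K+10^{-11}/K$ for total welfare. To see this, treat each item as an agent whose actions are the $K$ bidders. Without (2), the ratio $\rho_K$ is optimal [5].

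**Corollary 7.2 (Cardinality constraints).** For objectives as in Theorem 7, the same ratio is attainable under the constraint $|S|\le\ell$ whenever $\ell\ge m/K$. This is the case of a single block. Without (2), the ratio $\rho_K$ is optimal for integer $K$ and $\ell=m/K$ [15].

## VII. Limits on the Improvement

We next show that the margin in Theorem 7 has the right order. We hide a good solution so that typical queries see only a function of cardinality, as in [5, 6]. Li, Liu, and Vondrák [20] use piecewise exponential functions for this purpose. Our construction must also keep every third derivative non-negative.

**Theorem 8 (The margin is $O(1/K)$).** Fix an integer $K\ge2$. Consider $n$ agents, each with $K$ actions and unit capacity. Any randomized algorithm with expected ratio at least $1-1/e+3/K$ on all normalized, monotone, submodular objectives satisfying (2) needs $e^{\Omega(n)}$ value queries. The implied constant depends on $K$.

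*Proof:* The stated ratio exceeds one for $K\le8$, so assume $K\ge9$. Put $J=K-1$ and $\lambda=1-2/K$. Define $\kappa(d)=1$ for $d\le0$, and

$$\kappa(d)=\frac{e^{-Jd}+Je^d(K+1-Kd)}{K^2}\qquad\text{for }d\ge0.$$

The second formula gives $\kappa(0)=1$ and $\kappa'(0)=\kappa''(0)=0$, so $\kappa$ is twice continuously differentiable.

Form $O$ by selecting one action from each agent, independently and uniformly. For a small constant $\eta>0$, set

$$f(S)=1-e^{-u-v}\kappa(u-v/J-\eta),\qquad u=\frac{\lambda|S\cap O|}n,\quad v=\frac{\lambda|S\setminus O|}n.$$

This function is normalized, and the argument of $\kappa$ is at most $\lambda$.

Let $\mathsf D$ denote differentiation in $d$. Applying $-\partial_u$ or $-\partial_v$ to $e^{-u-v}\kappa$ amounts to applying $1-\mathsf D$ or $1+\mathsf D/J$, respectively, to $\kappa$. Finite differences are integrals of derivatives. Monotonicity, submodularity, and (2) therefore follow if

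$$(1-\mathsf D)^i(1+\mathsf D/J)^j\kappa\ge0\qquad(1\le i+j\le3)$$

for all nonzero $d\le\lambda$.

For $d<0$, these expressions equal one. For $d>0$,

$$(1-\mathsf D)\kappa=(e^{-Jd}+Je^d)/K.$$

Both operators multiply each of these exponentials by a non-negative number, which settles all cases with $i\ge1$. For $i=0$,

$$(1+\mathsf D/J)^j\kappa=(K/J)^j\frac J{K^2}\,e^d\,(K+1-j-Kd).$$

This is non-negative because $j\le3$ and $Kd\le K-2$.

At $\eta=0$, we have $f(O)=1-(e^{-K\lambda}+3J)/K^2>1-3/K$. Fix $\eta>0$ small enough to preserve this inequality.

For a fixed set $S$,

$$u-\frac vJ=\frac{K-2}{K-1}\cdot\frac{|S\cap O|-|S|/K}n.$$

The count $|S\cap O|$ is a sum of $n$ independent indicators with mean $|S|/K$. By Hoeffding's inequality, $f(S)=1-e^{-\lambda|S|/n}$ except with probability $e^{-2\eta^2n}$.

Fix the random bits of an algorithm that makes $q$ queries, and run it on the function $1-e^{-\lambda|S|/n}$. With probability at least $1-(q+1)e^{-2\eta^2n}$ over $O$, this function agrees with $f$ on all queries and on the output. On that event, the algorithm behaves identically on $f$, and its feasible output has value at most $1-1/e$. For some $O$, its expected ratio is therefore at most

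$$\frac{1-1/e}{1-3/K}+(q+1)e^{-2\eta^2n}.$$

For $K\ge9$, the first term is strictly less than $1-1/e+3/K$, so $q=e^{\Omega(n)}$. ■

## VIII. Non-Monotone Objectives

Now let $f$ be non-negative and submodular, let it satisfy (2), and put $f^\star=\max_{S\subseteq\Omega}f(S)$. We combine the point $\mathbf 1/4+y/2$, used by Trevisan for directed cuts [21], with the shrinking boxes of the double greedy method [7, 22].

For $(y,Y)\in\mathcal K_0$ and $t\in[0,1]$, define

$$p=\tfrac14\mathbf 1+\tfrac12y,\qquad\underline z=p-\tfrac1{40}\mathbf 1,\qquad z=p+\tfrac1{40}\mathbf 1,$$

$$\alpha(t)=\nabla F(tp),\qquad\beta(t)=-\nabla F\big(tp+(1-t)\mathbf 1\big).$$

Consider two affine functions of $\bar Z=(\bar y,\bar Y)$:

$$\begin{aligned}
U^{(1)}_y(\bar Z)&=F(p)+\int_0^1\sum_a\big[\bar y_a(1-p_a)\alpha_a+(1-\bar y_a)p_a\beta_a\big]dt-\tfrac1{40}\langle\bar Y,N(\underline z)\rangle,\\
U^{(2)}_y(\bar Z)&=F(z)+(\bar y-z)\cdot\nabla F(z)+\sum_{a,b}\bar y_a(1-z_a)N_{ab}(z)z_b.
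\end{aligned}$$

Their coefficients are expectations of sampleable quantities bounded by $\mathrm{poly}(m)f_0$, so both families are estimable.

**Lemma 9 (Two upper bounds).** Every $O\subseteq\Omega$ satisfies $f(O)\le U^{(1)}_y(Z_O)$ and $f(O)\le U^{(2)}_y(Z_O)$.

*Proof:* With $o_t=tp+(1-t)\mathbf 1_O$,

$$f(O)-F(p)=\int_0^1(\mathbf 1_O-p)\cdot\nabla F(o_t)\,dt.$$

For $a\notin O$, submodularity gives $-\partial_aF(o_t)\le\beta_a(t)$. For $a\in O$,

$$\partial_aF(o_t)=\alpha_a(t)-\int_0^{1-t}\sum_{b\in O}N_{ab}(tp+s\mathbf 1_O)\,ds.$$

The region $t\ge0$, $0\le s\le(1-t)/4-1/40$ has area $81/800$. On this region, $tp+s\mathbf 1_O\le\underline z$. The first bound now follows from (3), $1-p_a\ge1/4$, and $81/3200\ge1/40$.

For the second bound, let $u$ equal $\mathbf 1-z$ on $O$, let $v$ equal $z$ outside $O$, and let both vanish elsewhere. Then $\mathbf 1_O=z+u-v$. Concavity along $v$ and along $u$ gives

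$$f(O)\le F(z+u)-v\cdot\nabla F(z+u),\qquad F(z+u)\le F(z)+u\cdot\nabla F(z).$$

By (3), $\nabla F(z+u)\ge\nabla F(z)-N(z)u$. Combine these three inequalities and use $v^\top N(z)u\le z^\top N(z)u$. ■

**Theorem 10 (Exceeding one half).** Let $f$ be non-negative and submodular, and let it satisfy (2). A randomized polynomial-time algorithm using value queries returns $S\subseteq\Omega$ with

$$\mathbb Ef(S)\ge\big(1/2+5\cdot10^{-6}\big)f^\star.$$

*Proof:* Fix $Z=(y,Y)\in\mathcal K_0$, and define

$$d=y-\tfrac12\mathbf 1,\qquad x^-=\tfrac14p,\qquad x^+=\tfrac14p+\tfrac34\mathbf 1,\qquad k=\nabla F(x^-)-\nabla F(x^+)\ge0.$$

Note that $x^-\le z\le x^+$. Write $\Phi=F(x^-)+F(x^+)$ and $\Gamma=\sum_ad_a^2k_a$.

*Step 1: the first bound.* Direct calculation gives

$$y_a(1-p_a)=\frac{p_a-d_a^2}2,\qquad(1-y_a)p_a=\frac{1-p_a-d_a^2}2. \tag{19}$$

Also, $\int_0^1p\cdot\alpha\,dt=F(p)-f(\emptyset)$ and $\int_0^1(\mathbf 1-p)\cdot\beta\,dt=F(p)-f(\Omega)$. The vector $\alpha+\beta$ is non-negative, non-increasing in $t$, and equal to $k$ at $t=1/4$. Therefore

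$$U^{(1)}_y(Z)\le2F(p)-\Gamma/8-\tfrac1{40}\langle Y,N(\underline z)\rangle. \tag{20}$$

*Step 2: the second bound.* Suppose $u\ge0$ or $u\le0$, and both $x$ and $x+u$ lie in the cube. Concavity and non-negativity give

$$-u\cdot\nabla F(x)\le F(x). \tag{21}$$

Let $d_+$ and $d_-$ be the positive and negative parts of $d$. Apply (21) at $x^+$ with $u=-\frac32d_+$ and at $x^-$ with $u=\frac32d_-$. Since $\nabla F(x^+)\le\nabla F(z)\le\nabla F(x^-)$,

$$d\cdot\nabla F(z)\le\tfrac23\Phi+|d|\cdot k.$$

Applying (21) at $z$ with $u=\frac9{40}\mathbf 1$ gives $-\frac1{40}\mathbf 1\cdot\nabla F(z)\le F(z)/9$. Because $y-z=\frac12d-\frac1{40}\mathbf 1$,

$$(y-z)\cdot\nabla F(z)\le\tfrac13\Phi+\tfrac12|d|\cdot k+\tfrac19F(z).$$

By (19), $y_a(1-z_a)\le p_a/2\le z_a-x_a^-$. Hence (3) gives

$$\sum_ay_a(1-z_a)N_{ab}(z)\le\partial_bF(x^-)-\partial_bF(z)\le k_b.$$

Since $z_b\le1\le2y_b+2|d_b|$, the last term of $U^{(2)}_y(Z)$ is at most $2y^\top N(z)y+2|d|\cdot k$.

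Finally, apply (21) at $x^\pm$ with $u=\pm\frac1{16}\mathbf 1$ to get $\mathbf 1\cdot k\le16\Phi$. Using $\frac52|d_a|\le\frac1{400}+625d_a^2$ and $\frac13+\frac{16}{400}\le\frac38$, we conclude that

$$U^{(2)}_y(Z)\le\tfrac{10}9F(z)+\tfrac38\Phi+625\,\Gamma+2y^\top N(z)y. \tag{22}$$

*Step 3: rounding.* Run the process of Sec. IV-B from $p$, with $P$ the identity, all radii equal to $1/40$, and $\tau=1/1600$. Then $\underline z\le x_s\le z$. Since $C_{aa}\le1/4$, each coordinate stops with probability at most $1/4$. Each pair therefore remains in $A_s$ with probability at least $1/2$. By (3) and (8),

$$\mathbb EF(x_\tau)\ge F(p)+\frac{y^\top N(z)y}{6400}-\frac{\langle Y,N(\underline z)\rangle}{3200}. \tag{23}$$

*Step 4: the total.* Put $\zeta=1/6400$ and $U_y=U^{(1)}_y+\zeta U^{(2)}_y$. Since $625\zeta\le1/8$, inequalities (20), (22), and (23) give

$$U_y(Z)\le2\,\mathbb EF(x_\tau)+\zeta\Big(\tfrac{10}9F(z)+\tfrac38F(x^-)+\tfrac38F(x^+)\Big).$$

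Lemmas 1 and 9 produce $Z$ with $\mathbb E\,U_y(Z)\ge(1+\zeta-3\xi)f^\star$. Choose one of $x_\tau,z,x^-,x^+$ with probability proportional to its coefficient above. Select each element independently with the probability given by that point. The expected ratio is at least

$$\frac{1+\zeta-3\xi}{2+\frac{67}{36}\zeta},$$

which exceeds $1/2+5.4\cdot10^{-6}$ for $\xi=10^{-9}$. ■

Replacing $f(S)$ by $f(\Omega\setminus S)$ gives the same guarantee when all third differences are non-positive.

## IX. Conclusion

Supermodularity of conditioning changes what can be achieved from function values alone. It raises the optimal ratio by $\Theta(1/K)$ for monotone planning with $K$ actions per agent. It also raises the optimal ratio above $1/2$ for unconstrained maximization of non-negative submodular functions. In both cases, pairwise redundancies measured at suitable random sets tell a semidefinite program how to correlate the choices.

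These results establish separations and do not yet give practical planners. The constants are unoptimized, and the algorithms are centralized and use polynomially many rounds of queries. The exact ratios remain open, as does whether the improvement extends to general matroids whose ground set is a union of $K$ independent sets.
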